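# One Challenger at a Time: Bounded Memory in a Slowly Changing World with Many States

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with $K$ memory states tries to match a hidden state of the world, which takes finitely many values and changes at a rate of order $\varepsilon$. Different states generate distinct, mutually absolutely continuous signal distributions with square-integrable log-likelihood ratios. We ask how much memory she needs for her long-run loss to be asymptotically that of a Bayesian as $\varepsilon\to0$. Write $n=\log(1/\varepsilon)$. Whatever the fixed number of states of the world, $K/n\to\infty$ is enough, while $K/n\to0$ multiplies the loss without bound. Every automaton with Bayesian performance contains disjoint parts, one for each possible regime change, each weighing the current hypothesis against a single challenger. When all regime changes are possible, we find the exact threshold for $K/n$. It is finite precisely when all the log-likelihood ratios are lattice-valued. When they have densities instead, and $n\ll K\ll n^{3/2}/\sqrt{\log n}$, the excess loss is asymptotic to an explicit constant times $\varepsilon n^3/K^2$, and memory is shared among regime changes by a cube-root law. The lower bounds cover all stochastic automata, and the upper bounds use deterministic ones.

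## 1 Introduction

In this paper, we study how much memory it takes to keep up with a changing world. A decision-maker observes noisy signals about a state that follows a Markov chain, and her memory is a finite automaton. Chatterjee, Guryev and Hu (2022) analyse this problem with two states of the world. They ask when bounded memory can reproduce optimal inference, and what is given up when it cannot, and they identify parameter ranges in which very small automata are optimal. We take up both questions for any finite number of states of the world, in the case where regime changes are rare and memory is allowed to grow.

With many states, the Bayesian's task looks much harder. If regime changes have probability of order $\varepsilon$, each of her log-odds ranges over an interval whose length is of order $n=\log(1/\varepsilon)$. With ten states, a grid on her beliefs would have of the order of $n^9$ points. We show that the true requirement is essentially linear in $n$, and that it is additive over the *regime changes* that can occur. Throughout, the signal distributions are distinct and mutually absolutely continuous, with square-integrable log-likelihood ratios.

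Our first result concerns the form of an efficient memory (Theorem 2.1). Take any automaton whose long-run loss is asymptotically Bayesian. For each possible change from a state $i$ to a state $j$, it has a separate set of memory states, in which it spends nearly all the time that it lags behind that change. There it updates a score by the log-likelihood ratio of $j$ against $i$, whatever the signal says about the other states. The decision-maker thus behaves as if she held an incumbent theory and considered one challenger at a time.

Our second result counts the memory states (Theorem 3.1). The ratio of her loss to the Bayesian's tends to infinity if $K/n\to0$, and to one if $K/n\to\infty$. When every regime change is possible, and also in a class of sparser worlds, Bayesian performance has the sharp threshold
$$K\sim n\sum_{i\to j}\frac1{\delta_{ij}}.$$
Here $\delta_{ij}$ is the largest number of which all values of the log-likelihood ratio of $j$ against $i$ are integer multiples. If there is no such number for some possible change, then no fixed multiple of $n$ is enough.

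Our third result prices memory when these log-likelihood ratios have densities, as with Gaussian signals (Theorem 4.1). For $n\ll K\ll n^{3/2}/\sqrt{\log n}$, the loss exceeds the Bayesian's by
$$\frac{1+o(1)}{24}\Bigg[\sum_{i\to j}\bigg(\frac{w_{ij}u_{ij}}{D_{ij}^2}\bigg)^{1/3}\Bigg]^3\frac{\varepsilon n^3}{K^2}.$$
In this formula $\varepsilon w_{ij}$ is the frequency of the change, $u_{ij}$ is the cost per period of missing it, and $D_{ij}$ is the Kullback–Leibler divergence that governs its detection. An optimal automaton divides its memory in proportion to the terms of the sum.

### Related literature

Hellman and Cover (1970) solve the problem of testing two fixed hypotheses with finite memory, and Wilson (2014) derives biases from its discounted version. Berg, Ordentlich and Shayevitz (2024) survey the subsequent work. For changing worlds, the closest papers are Chatterjee, Guryev and Hu (2022) and Monte and Said (2014), both with two states of the world. Halpern, Pass and Seeman (2012) show that a particular automaton performs optimally in the limit of rare changes and large memory. Kutay, Eryilmaz and Shroff (2026) give Fano-type lower bounds for finite-state controllers in a fixed environment.

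Our benchmark is due to Khasminskii and Zeitouni (1996), who find that the Bayesian's error probability is asymptotic to an explicit multiple of $\varepsilon\log(1/\varepsilon)$. Pambukyan and Nersisyan (2026) compare moving averages with this benchmark. Neither paper counts memory states, and we know of no earlier result on how many are needed to reach it with many regimes. Inference organized around an incumbent theory is a modelling assumption in Hong, Stein and Yu (2007) and is axiomatized by Ortoleva (2012). Here it comes from a memory constraint.

We borrow several techniques. Our automaton repeats sequential likelihood-ratio tests, as in Page (1954), after a preliminary estimate of the alternative, as in Kiefer and Sacks (1963). The lower bound starts from a change of measure, in the spirit of Lorden (1971). Using Wiener's theorem to prove renewal-type statements goes back to Smith (1954). The constant $1/12$ and the cube roots are familiar from quantization theory (Bennett, 1948; Gray and Neuhoff, 1998). The main new step is to show that an arbitrary efficient automaton contains a separate scalar quantizer for each regime change.

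## 2 Framework

Time is discrete. The state of the world lies in a finite set $\Theta$ with at least two elements. In each period it moves from $i$ to $j\ne i$ with probability $\varepsilon\rho_{ij}$. The rates $\rho_{ij}\ge0$ are fixed and define an irreducible chain, which starts from its stationary distribution $\pi$. Write
$$\rho_i=\sum_{j\ne i}\rho_{ij},\qquad w_{ij}=\pi_i\rho_{ij},\qquad \mathcal E=\{(i,j):\rho_{ij}>0\}.$$
Thus $\mathcal E$ is the set of possible regime changes.

After the state has moved to $\theta$, the decision-maker (DM) receives a signal drawn from a distribution $\mu_\theta$ on a measurable space $X$. Expectation under $\mu_\theta$ is written $E_\theta$. We assume throughout that the $\mu_\theta$ are distinct and mutually absolutely continuous, and that
$$\lambda_{ij}=\log\frac{d\mu_j}{d\mu_i}\quad\text{satisfies}\quad E_\theta\lambda_{ij}^2<\infty\quad\text{for all }i,j,\theta. \tag{1}$$
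This covers distinct full-support distributions on a finite set, as well as distinct Gaussian distributions. Let $D_{ij}=E_j\lambda_{ij}$, which is positive for $i\neq j$.

There is one action $a^i$ for each state. Taking $a^i$ in state $j$ causes a loss $u_{ij}$, with $u_{ii}=0$ and $u_{ij}>0$ otherwise.

A stochastic finite-state automaton $M$ consists of a finite set $Q$ of memory states, an initial memory state, a measurable transition rule $\sigma:Q\times X\to\Delta(Q)$, and an action for each memory state. Let $Q_i$ be the set of memory states with action $a^i$. We evaluate $M$ by its long-run average loss $L(M)$.[^1] Let $\mathcal L(K)$ be the infimum of $L(M)$ over automata with at most $K$ memory states. The Bayesian loss is $\mathcal L_B=\inf_K\mathcal L(K)$.[^2]

All limits are taken as $\varepsilon\to0$ with the other primitives fixed, and $K$ may depend on $\varepsilon$. We use the notation
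$$n=\log(1/\varepsilon),\qquad \bar n=\log(1+1/\varepsilon),\qquad \Lambda=\sum_{(i,j)\in\mathcal E}\frac{w_{ij}u_{ij}}{D_{ij}}.$$

[^1]: This is the criterion of Monte and Said (2014), and the limit $\eta\to0$ of the criterion with termination probability $\eta$ in Chatterjee, Guryev and Hu (2022). With the stationary prior, equation (7) of the latter paper shows that the loss under $\eta>0$ equals the long-run loss of the same automaton reset with probability $\eta$ in each period. Our lower bounds on the level of the loss therefore hold for every $\eta$.

[^2]: No automaton does better than the Bayesian. Conversely, a rule that records finitely many recent signals on a finite partition of $X$ is an automaton, and such rules approach the Bayesian's long-run loss by martingale convergence.

### Scores and the information budget

Fix an automaton. Let $P_j$ be the transition matrix of its memory when signals are drawn from $\mu_j$. Let $f_j(q)$ be the long-run frequency with which a period ends with memory state $q$ and world $j$. Let $g_j(q)$ be the corresponding frequency just before the signal arrives. As row vectors,
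$$g_j=(1-\varepsilon\rho_j)f_j+\varepsilon\sum_{i\ne j}\rho_{ij}f_i,\qquad f_j=g_jP_j, \tag{2}$$
and $L(M)=\sum_{i,j}u_{ij}f_j(Q_i)$.

The posterior attached to a memory state is a vector. We work instead with a scalar that measures how close the DM is to giving up her current action. Let $\tau_i\ge0$ be the first date at which the memory is outside $Q_i$ when all signals are drawn from $\mu_i$. Define the *score*
$$y_i(q)=\log\Big(1+\frac{v_i(q)}{\varepsilon}\Big),\qquad\text{where }v_i(q)=E_i\big[(1-1/n)^{\tau_i}\mid q_0=q\big]. \tag{3}$$
It lies in $[0,\bar n]$ and equals $\bar n$ outside $Q_i$.

When the signal $x$ moves the memory from $q$ to $q'$, let
$$\zeta_{ij}=y_i(q')-y_i(q)-\lambda_{ij}(x)$$
be the error relative to a Bayesian comparison of $j$ with $i$. With $\varphi(z)=e^z-1-z\geq0$, define the inefficiency of $q\in Q_i$ for the challenger $j$ as
$$I_{ij}(q)=E_j[\varphi(\zeta_{ij})\mid q].$$

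**Lemma 2.1.** *There is $c_0>0$, depending only on the signal distributions, such that in every automaton the sets*
$$Q_{ij}=\{q\in Q_i:I_{ij}(q)<c_0\},\qquad i\ne j,$$
*are pairwise disjoint.*

The score does not depend on the challenger, so its increment cannot be close to two different log-likelihood ratios at once. The next result shows that every such error is paid for in delay. For $(i,j)\in\mathcal E$, put
$$\Phi_{ij}=\frac1{\varepsilon w_{ij}}\sum_{q\in Q_i}g_j(q)I_{ij}(q),\qquad Z_{ij}=\frac1{\varepsilon w_{ij}}\sum_{q\notin Q_i}g_j(q)E_j[\bar n-y_i(q')\mid q].$$
Both are nonnegative. The first is the information wasted per change from $i$ to $j$. The second is the ground lost by falling back to $a^i$ while the world is $j$.

**Theorem 2.1.**

1. *For each $C$, uniformly over automata with $L(M)\le C\varepsilon n$,*
$$L(M)\ge\Lambda\varepsilon n+\varepsilon\sum_{(i,j)\in\mathcal E}\frac{w_{ij}u_{ij}}{D_{ij}}(\Phi_{ij}+Z_{ij})-O(\varepsilon\log n). \tag{4}$$

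2. *Suppose that $L(M)=(1+o(1))\Lambda\varepsilon n$, and let $(i,j)\in\mathcal E$. Under the long-run distribution, condition on the DM holding action $a^i$ just before a signal is drawn in world $j$. Then her memory state is in $Q_{ij}$ with probability tending to one, and $\zeta_{ij}\to0$ in probability.*

Theorem 2.1 places no restriction on the number of memory states or on randomization. The idea behind (4) is that false alarms must be rare, so the score is normally only of order $\log n$. After a change to $j$ it has to climb to $\bar n$. Its drift is then at most about $D_{ij}-I_{ij}(q)$.

## 3 The memory needed for Bayesian performance

We begin with an automaton that has the form suggested by Theorem 2.1. Call a set $\mathcal A$ of ordered pairs of distinct states *navigable* if, for all $i\ne\theta$, there is $(i,j)\in\mathcal A$ with $D_{j\theta}<D_{i\theta}$. In words, from any wrong theory one can move to a theory closer to the truth. Note that $E_\theta\lambda_{ij}=D_{i\theta}-D_{j\theta}$.

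The set of all pairs is navigable. So is the set of adjacent pairs when the states are ordered and the signals have monotone likelihood ratios. Indeed, for $\theta>i$ we then have $E_\theta\lambda_{i,i+1}\ge E_{i+1}\lambda_{i,i+1}>0$, and similarly for $\theta<i$.

Take a navigable $\mathcal A\supseteq\mathcal E$. For $i\ne\theta$, choose a challenger $j(i,\theta)$ as in the definition, with $j(i,\theta)=\theta$ whenever $(i,\theta)\in\mathcal E$. For each $(i,j)\in\mathcal A$, choose a step $s_{ij}>0$ and a rounded log-likelihood ratio $Y_{ij}:X\to s_{ij}\mathbb Z$. Put $h=n+4\log n$.

The *challenger automaton* always has an incumbent $i$ and takes action $a^i$. It alternates between two activities.

- **Screening.** A round starts at a memory state $q^i$ and consists of two blocks of $b=O(\log n)$ signals. Each block produces an estimate of the state of the world. If both estimates are the same $\theta\ne i$, the DM enters the ladder $(i,j(i,\theta))$ at height zero. Otherwise she returns to $q^i$.
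- **Climbing.** On the ladder $(i,j)$, each signal $x$ adds $Y_{ij}(x)$ to the height. If the height becomes negative, she returns to $q^i$. If it reaches or exceeds $h$, she makes $j$ the incumbent and goes to $q^j$.

**Proposition 3.1.** *There is $a>0$, depending only on the signal distributions, with the following property. Suppose that $|Y_{ij}-\lambda_{ij}|\le a$ and $E_ie^{Y_{ij}}\le1$ for all $(i,j)\in\mathcal A$. Then screening can be arranged so that the challenger automaton is deterministic, has at most $\sum_{\mathcal A}h/s_{ij}+(\log n)^{O(1)}$ memory states, and has loss at most*
$$\varepsilon\sum_{(i,j)\in\mathcal E}\frac{w_{ij}u_{ij}\,h}{E_jY_{ij}}+O(\varepsilon\log n). \tag{5}$$
*The error terms are uniform in the steps and the rounding rules.*

Take all pairs, and round each $\lambda_{ij}$ down to a multiple of $1/n$. Then (4) and (5) give
$$\mathcal L_B=\Lambda\varepsilon n+O(\varepsilon\log n). \tag{6}$$
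With unit losses, the leading term is the formula of Khasminskii and Zeitouni (1996).

Let $\delta_{ij}$ be the largest $\delta>0$ such that $\lambda_{ij}\in\delta\mathbb Z$ almost surely, and let $\delta_{ij}=0$ if there is none. With the convention $1/0=\infty$, define
$$k^*=\sum_{(i,j)\in\mathcal E}\frac1{\delta_{ij}}.$$

**Theorem 3.1.**

1. *If $K/n\to0$, then $\mathcal L(K)/\mathcal L_B\to\infty$.*
2. *If $K/n\to\infty$, then $\mathcal L(K)/\mathcal L_B\to1$.*
3. *If $\mathcal L(K)/\mathcal L_B\to1$, then $\liminf K/n\ge k^*$.*
4. *If $\mathcal E$ is navigable, $k^*<\infty$ and $K\ge k^*n+\sqrt n$, then $\mathcal L(K)=\mathcal L_B+O(\varepsilon\log n)$.*

*In parts 2 and 4, deterministic automata suffice.*

When $k^*=\infty$, parts 2 and 3 say that Bayesian performance is possible if and only if $K/n\to\infty$. When $k^*<\infty$ and $\mathcal E$ is navigable, parts 3 and 4 locate the threshold at $k^*n$.

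For an example, suppose that all changes are possible and that the signal names a state, with the true state $\xi>1$ times as likely to be named as any other. Then $\delta_{ij}=\log\xi$, and the threshold is
$$\frac{|\Theta|(|\Theta|-1)}{\log\xi}\,\log\frac1\varepsilon.$$
With two states, this is the symmetric environment in Section 3 of Chatterjee, Guryev and Hu (2022).

The proof of part 3 has two components. First, by Lemma 2.1, different regime changes cannot share the memory states that they use efficiently. Second, an efficient score behaves like a random walk with increments $\lambda_{ij}$, so it visits almost every window of length $\delta_{ij}$ between $0$ and $\bar n$. Each such window needs a memory state from $Q_{ij}$.

## 4 The price of memory

Now suppose that $\lambda_{ij}$ has a Lebesgue density under $\mu_j$ for every $(i,j)\in\mathcal E$. Then $k^*=\infty$, and we can say how fast the Bayesian loss is approached. Let
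$$\kappa_{ij}=\frac{w_{ij}u_{ij}}{D_{ij}^2},\qquad \Gamma=\Big(\sum_{(i,j)\in\mathcal E}\kappa_{ij}^{1/3}\Big)^3.$$

**Theorem 4.1.** *Suppose that these densities exist and that $K/n\to\infty$.*

1. *We have*
$$\mathcal L(K)=\mathcal L_B+(1+o(1))\frac{\Gamma}{24}\,\frac{\varepsilon n^3}{K^2}+O(\varepsilon\log n),$$
*and deterministic automata achieve this expansion.*

2. *Suppose also that $K=o(n^{3/2}/\sqrt{\log n})$. For any automata with at most $K$ memory states and loss $\mathcal L(K)+o(\varepsilon n^3/K^2)$,*
$$\frac{|Q_{ij}|}{K}\to\frac{\kappa_{ij}^{1/3}}{\Gamma^{1/3}}\qquad\text{for every }(i,j)\in\mathcal E.$$

The theorem needs no condition on $\mathcal E$ beyond irreducibility, and none on the smoothness of the densities. In the range of part 2, the remainder $O(\varepsilon\log n)$ is negligible. Randomization then improves neither the leading term of the loss nor the leading term of the excess loss.

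Intuitively, a ladder with step $s$ makes rounding errors with variance $s^2/12$. They lower the speed of learning from $D_{ij}$ to about $D_{ij}-s^2/24$. The lower bound shows that uneven ladders, shared ladders and random transitions cannot do better.

The shares in part 2 add up to one, so almost all memory is tied to particular regime changes. Relative to its frequency, a rare change receives a great deal of memory: dividing its frequency by eight only halves its share relative to the others. Changes that are hard to see also receive more. With Gaussian signals of common variance and means $m_\theta$, the share is proportional to $(w_{ij}u_{ij})^{1/3}|m_i-m_j|^{-4/3}$.

We can also let the DM choose her memory size.

**Proposition 4.1.** *Suppose that the densities exist and that each memory state costs $\chi$ per period, where $(\log n/n)^{3/2}\ll\chi/\varepsilon\ll1$. Then every minimizer of $\mathcal L(K)+\chi K$ satisfies*
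$$K\sim n\Big(\frac{\Gamma\varepsilon}{12\chi}\Big)^{1/3}.$$

## 5 Conclusion

We have shown that in a slowly changing world, Bayesian performance requires a separate part of memory for each possible regime change. This gives the order of memory needed, an exact threshold for lattice signals in navigable worlds, and an exact price of memory when the log-likelihood ratios have densities. Three questions remain open. We have not found the optimal loss when $K/n$ tends to a positive limit below $k^*$, where challengers may have to share memory states. We have not found the exact threshold when $k^*<\infty$ and $\mathcal E$ is not navigable. Nor have we found the rate of convergence for discrete signals with $k^*=\infty$.

## 6 Appendix: Proofs

Two consequences of (2) are used repeatedly. First, $\|g_j-f_j\|_1=O(\varepsilon)$, and hence $\|f_j-f_jP_j\|_1=O(\varepsilon)$. Second, for any function $\Psi$ on $Q$,
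$$g_j(\Psi-P_j\Psi)=\varepsilon\sum_{i\ne j}\rho_{ij}f_i\Psi-\varepsilon\rho_jf_j\Psi. \tag{7}$$

### Proof of Lemma 2.1

Sets with different first indices are disjoint by definition. Suppose that no $c_0$ works. Then there are distinct $i,j,j'$ and a sequence of score increments $\Delta_k$ such that
$$E_j\varphi(\Delta_k-\lambda_{ij})\to0\quad\text{and}\quad E_{j'}\varphi(\Delta_k-\lambda_{ij'})\to0.$$
Each $\Delta_k$ can be written as a function of the signal and an independent uniform variable. The signal distributions are equivalent, so convergence in probability under one of them implies it under the others. Thus $\Delta_k$ converges in probability both to $\lambda_{ij}$ and to $\lambda_{ij'}$. This gives $\mu_j=\mu_{j'}$, a contradiction. □

### Proof of Theorem 2.1

Fix $(i,j)\in\mathcal E$ and drop these subscripts from $v,y,\lambda,\zeta,D,w,\Phi,Z$. Write $y'=y(q')$. Since $L(M)\le C\varepsilon n$, we have $f_i(Q\setminus Q_i)=O(\varepsilon n)$, and $f_\theta(Q_i)=O(\varepsilon n)$ for $\theta\ne i$.

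**Part (1).** We first show that the score is normally low. By (3), $v=(1-1/n)P_iv$ on $Q_i$ and $v=1$ elsewhere. Hence
$$f_iv\le f_i(Q\setminus Q_i)+(1-1/n)f_iP_iv\le O(\varepsilon n)+(1-1/n)f_iv.$$
So $f_iv=O(\varepsilon n^2)$, and Jensen's inequality gives
$$f_iy=O(\log n). \tag{8}$$
Also, for $q\in Q_i$,
$$E_j[e^\zeta\mid q]=E_i[e^{y'-y}\mid q]=\frac{\varepsilon+P_iv(q)}{\varepsilon+v(q)}\le\frac1{1-1/n}. \tag{9}$$

Define a measure on triples $(q,x,q')$ with $q\in Q_i$ by
$$\omega(q,dx,q')=\frac{g_j(q)\,\mu_j(dx)\,\sigma(q,x)(q')}{\varepsilon w}.$$
Let $m$ be its image under $y=y(q)$. The total mass is $|m|=g_j(Q_i)/(\varepsilon w)=O(n)$, and $\Phi=\int\varphi(\zeta)\,d\omega$. Define the net upward flow across the level $t$ by
$$F(t)=\int\big(\mathbf 1\{y\le t\}-\mathbf 1\{y'\le t\}\big)\,d\omega.$$
It vanishes outside $J=[0,\bar n)$.

For $t\in J$, apply (7) to $\Psi=\mathbf 1\{y\le t\}$, which vanishes outside $Q_i$. We obtain
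$$F(t)=\frac{f_i(y\le t)}{\pi_i}+O(\varepsilon n)+\frac1{\varepsilon w}\sum_{q\notin Q_i}g_j(q)\,P_j\Psi(q).$$
The last term is nonnegative, and its integral over $J$ is $Z$. By (8), $\int_Jf_i(y>t)\,dt=O(\log n)$. Therefore
$$F=\mathbf 1_J+F_1+F_2,\qquad F_1\ge0,\qquad \|F_1\|_1=Z,\qquad \|F_2\|_1=O(\log n). \tag{10}$$

On the other hand,
$$\int F\,dt=\int(y'-y)\,d\omega=D|m|+\int(e^\zeta-1)\,d\omega-\Phi.$$
By (9), the integral on the right is bounded above by a constant. Comparing with (10),
$$D|m|\ge n+\Phi+Z-O(\log n). \tag{11}$$
Finally, $L(M)\ge\sum_{\mathcal E}u_{ij}g_j(Q_i)-O(\varepsilon)$. Substituting (11) for each pair gives (4).

**Part (2).** By (4), $\Phi+Z=o(n)$. The definition of $Q_{ij}$ gives
$$\omega(q\notin Q_{ij})\le\Phi/c_0=o(n). \tag{12}$$
For every $r>0$ there is $C_r$ such that $|z|\le r+C_r\varphi(z)$ for all $z$. Since $|m|=O(n)$, it follows that
$$\int|\zeta|\,d\omega=o(n). \tag{13}$$
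The conditional distribution in the statement is $\omega/|m|$, and $|m|\ge(1-o(1))n/D$ by (11). Both claims follow. □

### Equidistribution of the score

We keep the notation of the last proof. We use two theorems of Wiener (Rudin, 1991, Chapters 9 and 11). If a function in $L^1(\mathbb R)$ has a Fourier transform with no zeros, then its translates span a dense subspace of $L^1(\mathbb R)$. If a sequence in $\ell^1(\mathbb Z)$ has a Fourier series with no zeros, then it has a convolution inverse in $\ell^1(\mathbb Z)$.

**Lemma 6.1.** *Suppose that $L(M)=(1+o(1))\Lambda\varepsilon n$ and $(i,j)\in\mathcal E$. Let $p$ be any fixed function in $L^1(\mathbb R)$ if $\delta_{ij}=0$, and let $p=\mathbf 1_{[0,\delta_{ij})}$ otherwise. Then*
$$\Big\|m*p-\frac{\int p}{D}\,\mathbf 1_J\Big\|_1=o(n).$$

*Proof.* Let $G(t)=\mathbf 1\{t\ge0\}-\mu_j(\lambda\le t)$. Then $G\in L^1(\mathbb R)$, $\int G=D$, and
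$$m*G(t)=\int\big(\mathbf 1\{y\le t\}-\mathbf 1\{y+\lambda\le t\}\big)\,d\omega.$$
Thus $\|m*G-F\|_1\le\int|\zeta|\,d\omega$. By (10), (13) and $Z=o(n)$,
$$\|m*G-\mathbf 1_J\|_1=o(n).$$

Let $\beta$ be a fixed finite signed measure. Dominated convergence gives $\|\mathbf 1_J*\beta-\beta(\mathbb R)\mathbf 1_J\|_1=o(n)$. Also $|\int p-D\beta(\mathbb R)|\le\|p-G*\beta\|_1$. The norm in the lemma is therefore at most
$$(|m|+\bar n/D)\,\|p-G*\beta\|_1+o(n).$$
It remains to make $\|p-G*\beta\|_1$ arbitrarily small.

The Fourier transform of $G$ equals $D$ at zero, and $(E_je^{\mathrm it\lambda}-1)/(\mathrm it)$ at $t\ne0$. If $\delta_{ij}=0$, it has no zeros, and the first theorem of Wiener applies.

If $\delta=\delta_{ij}>0$, then $G$ takes a constant value $G_k$ on each interval $[k\delta,(k+1)\delta)$. The series $\sum_kG_ke^{\mathrm itk\delta}$ equals $D/\delta$ when $t\delta\in2\pi\mathbb Z$. Otherwise it equals $(E_je^{\mathrm it\lambda}-1)/(e^{\mathrm it\delta}-1)$, which is nonzero because $\delta$ is maximal. The second theorem gives a measure $\beta$ on $\delta\mathbb Z$ with $G*\beta=\mathbf 1_{[0,\delta)}$. □

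### Proof of Proposition 3.1

Fix a finite partition of $X$ on which the $\mu_\theta$ are distinct. A block counts the signals in each cell and returns a state whose cell probabilities are nearest to the observed frequencies. By Hoeffding's inequality, we can take $b=O(\log n)$ so that a block drawn entirely from $\mu_\theta$ returns $\theta$ with probability at least $1-n^{-5}$. Screening then uses $(\log n)^{O(1)}$ memory states. The ladder $(i,j)$ uses at most $h/s_{ij}+1$.

Each $\lambda_{ij}$ with $i\neq j$ takes both signs. Choose $a$ so that, under every $\mu_\theta$, the events $\lambda_{ij}>2a$ and $\lambda_{ij}<-2a$ have positive probability. Require also that $2a<E_\theta\lambda_{ij}$ whenever this expectation is positive. In Steps 1–3, all signals are drawn from a fixed $\mu_\theta$.

**Step 1: one visit to a ladder $(i,j)$.** We need three facts.

(a) *From any height, the expected duration is $O(n^2)$.* The events $Y_{ij}>a$ and $Y_{ij}<-a$ have probabilities bounded away from zero. By the Kolmogorov–Rogozin inequality (Petrov, 1995), a sum of $t$ such independent increments lies in a given interval of length $h$ with probability $O(h/\sqrt t)$. Hence the DM leaves the ladder within $O(n^2)$ periods with probability at least $1/2$, from any height.

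(b) *If $\theta=i$, a visit from height zero reaches $h$ with probability at most $e^{-h}$.* This is the maximal inequality for the exponential of the height, which is a supermartingale.

(c) *If $E_\theta\lambda_{ij}>0$, a visit from height zero reaches $h$ with a probability $p$ bounded away from zero, and has expected duration at most $(ph+O(1))/E_\theta Y_{ij}$.* The first claim holds because the walk with increments $\lambda_{ij}-a$ has positive drift, so it stays nonnegative forever with positive probability. The second follows from Wald's identity and the inequality of Lorden (1970), which bounds the expected overshoot of any level by $E_\theta(Y_{ij}^+)^2/E_\theta Y_{ij}$.

**Step 2: reaching the correct incumbent.** Let $T_i$ be the expected time to reach $q^\theta$ from $q^i$, and let $T^*=\max_iT_i$. This is finite, since $q^\theta$ can be reached from every memory state. By (a), the expected time from an arbitrary memory state is at most $O(n^2)+T^*$. For $i\ne\theta$ and $j=j(i,\theta)$, (c) gives
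$$T_i\le2b+\frac{ph+O(1)}{E_\theta Y_{ij}}+pT_j+(1-p)T_i+2n^{-5}\big(O(n^2)+T^*\big). \tag{14}$$
Hence
$$T_i\le \frac{h}{E_\theta Y_{ij}}+T_j+O(\log n)+O(n^{-5})T^*.$$
The divergence $D_{i\theta}$ strictly decreases along $i\mapsto j(i,\theta)$, so this map reaches $\theta$ in fewer than $|\Theta|$ steps. Thus $T^*=O(n)$, and $q^\theta$ is reached from anywhere in expected time $O(n^2)$.

Now let $(i,\theta)\in\mathcal E$, so that $j=\theta$. Starting from $q^i$, the action remains $a^i$ until $q^\theta$ is reached, unless some block errs. Repeat (14) with each period weighted by its loss. The expected loss before reaching $q^\theta$ is then at most
$$u_{i\theta}\,h/E_\theta Y_{i\theta}+O(\log n). \tag{15}$$
By (c), the same bound holds from height zero of the ladder $(i,\theta)$.

Call a memory state *calm for $i$* if it belongs to a screening round with incumbent $i$ whose first block, if complete, returned $i$. Suppose that the DM is at such a state. If the first block is complete, the round ends at $q^i$. If not, the second block is drawn entirely from $\mu_\theta$. Except with probability $n^{-5}$, the round then ends at $q^i$ or at height zero of the ladder $(i,\theta)$. So (15) also holds from every state that is calm for $i$.

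**Step 3: staying there.** Let $T=\lceil n^4\rceil$. By Step 2 and repeated use of Markov's inequality, $q^\theta$ is reached within $T$ periods with probability $1-O(\varepsilon)$, from any start. By (b), starting from $q^\theta$, the incumbent changes within $T$ periods with probability at most $Te^{-h}=O(\varepsilon)$. Hence, from any start, the incumbent at date $T$ is $\theta$ with probability $1-O(\varepsilon)$.

After $q^\theta$ has been reached, and while $\theta$ remains the incumbent, a spell outside the calm states must begin with an erring block. Such a spell begins at any given date with probability at most $n^{-5}$. By (a), it lasts $O(n^2)$ periods on average. So, from any start, the memory state at date $T$ is calm for $\theta$ with probability $1-O(n^{-3})$.

**Step 4: the changing world.** Let $c_j(q)=u_{ij}$ for $q\in Q_i$, and put $\Psi_j=\sum_{t<T}P_j^tc_j$. Then $\Psi_j-P_j\Psi_j=c_j-P_j^Tc_j$, and $P_j^Tc_j=O(\varepsilon)$ by Step 3. By (7),
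$$f_jc_j\le\varepsilon\sum_{i\ne j}\rho_{ij}f_i\Psi_j+O(\varepsilon). \tag{16}$$

The loss incurred after reaching $q^j$ contributes $O(\varepsilon T)=o(1)$ to $\Psi_j$. By Step 2, $\Psi_j=O(n^2)$ everywhere. For $(i,j)\in\mathcal E$, it is bounded by (15), with $\theta=j$, on the states that are calm for $i$.

Since $\|f_i-f_iP_i^T\|_1=O(\varepsilon T)$, Step 3 shows that $f_i$ puts mass $O(n^{-3})$ outside those states. Hence
$$f_i\Psi_j\le\pi_iu_{ij}h/E_jY_{ij}+O(\log n).$$
Summing (16) over $j$ gives (5). □

### Proof of Theorem 3.1

**Part (1).** If the claim fails, then along a subsequence there are automata with $K=o(n)$ and loss $O(\varepsilon n)$. Fix $(i,j)\in\mathcal E$ and use the notation from the proof of Theorem 2.1. We have $|m|=O(n)$, and $\Phi=O(n)$ by (11).

Fix $A>0$. The scores divide $J$ into at most $K+1$ intervals. The union $S$ of those longer than $A$ has measure at least $\bar n-A(K+1)=(1-o(1))n$. Any transition that crosses a level in $S$ upwards has $y'-y>A$. By (10),
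$$(1-o(1))n\le\int_SF\,dt\le\int(y'-y)\mathbf 1\{y'-y>A\}\,d\omega.$$
Since $y'-y=\lambda+\zeta$, the right-hand side is at most
$$2|m|\,E_j\big[\lambda\mathbf 1\{\lambda>A/2\}\big]+2\Phi\sup_{z>A/2}\frac{z}{\varphi(z)}.$$
For a large fixed $A$, this is below $n/2$, a contradiction.

**Part (2).** Let $\mathcal A$ contain all pairs, take the common step $s=2|\Theta|^2h/K\to0$, and set $Y_{ij}=s\lfloor\lambda_{ij}/s\rfloor$. Then $E_ie^{Y_{ij}}\le1$ and $E_jY_{ij}\to D_{ij}$. For small $\varepsilon$, the challenger automaton has at most $K$ memory states. Apply (5) and (6).

**Part (3).** Choose automata with at most $K$ memory states and loss $(1+o(1))\Lambda\varepsilon n$. Fix $(i,j)\in\mathcal E$. Let $s=\delta_{ij}$ if this is positive, and let $s$ be any positive constant otherwise.

Let $m'$ be the part of $m$ that comes from $Q_{ij}$. By (12) and Lemma 6.1,
$$\big\|m'*\mathbf 1_{[0,s)}-(s/D)\mathbf 1_J\big\|_1=o(n).$$
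But $m'*\mathbf 1_{[0,s)}$ vanishes outside a set of measure at most $s|Q_{ij}|$. So $\bar n-s|Q_{ij}|\le o(n)$, and therefore
$$\liminf\frac{|Q_{ij}|}{n}\ge\frac1{\delta_{ij}}, \tag{17}$$
where we let $s\to0$ if $\delta_{ij}=0$. Summing over $\mathcal E$ and using Lemma 2.1 proves the claim.

**Part (4).** Take $\mathcal A=\mathcal E$, $s_{ij}=\delta_{ij}$ and $Y_{ij}=\lambda_{ij}$. The challenger automaton has at most $k^*n+(\log n)^{O(1)}$ memory states. Apply (5) and (6). □

### Proof of Theorem 4.1

**Upper bound.** Fix $(i,j)\in\mathcal E$ and a small step $s$. For $c\in[0,s]$, let $Y=s\lfloor(\lambda+c)/s\rfloor$. The quantity $E_ie^Y=E_je^{Y-\lambda}$ is continuous in $c$, because $\lambda$ has no atoms. It is at most one at $c=0$ and at least one at $c=s$. Choose $c$ to make it equal to one. Then
$$E_j(Y-\lambda)=-E_j\varphi(Y-\lambda)=O(s^2).$$

Write $Y-\lambda=c-sU$, where $U$ is the fractional part of $(\lambda+c)/s$. By the Riemann–Lebesgue lemma, every nonconstant Fourier coefficient of the law of $U$ tends to zero as $s\to0$, uniformly in $c$. So $U$ converges in law to the uniform distribution, and $E_j(Y-\lambda)^2=(1+o(1))s^2/12$. Thus
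$$E_jY=D-(1+o(1))\,s^2/24. \tag{18}$$

Let $\mathcal A$ contain all pairs. For pairs outside $\mathcal E$, round $\lambda_{ij}$ down with the fixed step $a$. These ladders and the screening use $O(n)=o(K)$ memory states. Divide the remaining states among the pairs in $\mathcal E$ in proportion to $\kappa_{ij}^{1/3}$, so that
$$s_{ij}=(1+o(1))\,\frac nK\,\frac{\Gamma^{1/3}}{\kappa_{ij}^{1/3}}.$$
By (5) and (18), the loss is at most
$$\Lambda\varepsilon n+(1+o(1))\frac{\varepsilon n}{24}\sum_{\mathcal E}\kappa_{ij}s_{ij}^2+O(\varepsilon\log n).$$
The sum equals $(1+o(1))\Gamma n^2/K^2$. With (6), this gives the upper bound.

**Lower bound.** Take any automata with at most $K$ memory states and loss $(1+o(1))\Lambda\varepsilon n$. By the upper bound, this includes automata within $\varepsilon$ of the optimum. Fix $(i,j)\in\mathcal E$ and let $N=|Q_{ij}|+1$. By (17), $r=\bar n/N\to0$. Let
$$\mathcal Y=\{y(q):q\in Q_{ij}\}\cup\{\bar n\},\qquad d(t)=\min\{r,\operatorname{dist}(t,\mathcal Y)\}.$$
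We estimate $\int d(y+\lambda)^2\,d\omega$ in two ways.

First, if $q'\notin Q_i\setminus Q_{ij}$, then $y'\in\mathcal Y$, and so
$$d(y+\lambda)^2\le\min\{r,|\zeta|\}^2\le(2+o(1))\varphi(\zeta).$$
By (2) and (12), the remaining transitions have mass
$$\omega(q'\in Q_i\setminus Q_{ij})\le\frac{f_j(Q_i\setminus Q_{ij})}{\varepsilon w}\le\frac{g_j(Q_i\setminus Q_{ij})}{(1-\varepsilon\rho_j)\varepsilon w}\le\frac{2\Phi}{c_0}.$$
On them $d^2\le r^2=o(1)$. Hence
$$\int d(y+\lambda)^2\,d\omega\le(2+o(1))\Phi. \tag{19}$$

Second, the image of $\omega$ under $y+\lambda$ has density $m*p$, where $p$ is the density of $\lambda$ under $\mu_j$. By Lemma 6.1, there is a set $S\subseteq J$ of measure $|S|=(1-o(1))n$ on which $m*p\ge(1-o(1))/D$.

The points within distance $z$ of $\mathcal Y$ form a set of measure at most $2Nz$. Since $|S|/(2N)\le r$,
$$\int_Sd(t)^2\,dt\ge\int_0^{|S|/(2N)}2z\,(|S|-2Nz)\,dz=\frac{|S|^3}{12N^2}.$$
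Together with (19), this gives
$$\Phi_{ij}\ge(1-o(1))\frac{n^3}{24D_{ij}|Q_{ij}|^2}.$$
Substituting in (4) and using (6),
$$L(M)\ge\mathcal L_B+(1-o(1))\frac{\varepsilon n^3}{24}\sum_{\mathcal E}\frac{\kappa_{ij}}{|Q_{ij}|^2}-O(\varepsilon\log n). \tag{20}$$
By Lemma 2.1, $\sum_{\mathcal E}|Q_{ij}|\le K$. Hölder's inequality then shows that the sum in (20) is at least $\Gamma/K^2$. This proves part 1.

**Part (2).** In the stated range, $\varepsilon\log n=o(\varepsilon n^3/K^2)$. By part 1 and (20), the shares $x_{ij}=|Q_{ij}|/K$ satisfy
$$\sum_{\mathcal E}x_{ij}\le1,\qquad \sum_{\mathcal E}\kappa_{ij}/x_{ij}^2\le\Gamma+o(1).$$
Subject to the first constraint, the second sum has minimum $\Gamma$, attained only at $x_{ij}=\kappa_{ij}^{1/3}/\Gamma^{1/3}$. By compactness, the shares converge to this point. □

### Proof of Proposition 4.1

Let $K_0=n(\Gamma\varepsilon/(12\chi))^{1/3}$. The assumptions give $K_0/n\to\infty$ and $\varepsilon\log n\ll\chi K_0\ll\varepsilon n$. By Theorem 4.1, the objective at $\lceil K_0\rceil$ is $\mathcal L_B+(3/2+o(1))\chi K_0$.

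Any minimizer $K$ therefore has $\mathcal L(K)/\mathcal L_B\to1$, so $K/n\to\infty$ by part 3 of Theorem 3.1. Writing $x=K/K_0$, Theorem 4.1 shows that its objective is
$$\mathcal L_B+\chi K_0\Big[\frac{1+o(1)}{2x^2}+x+o(1)\Big].$$
The function $1/(2x^2)+x$ has minimum $3/2$, attained only at $x=1$, and tends to infinity at both ends of $(0,\infty)$. Hence $x\to1$. □
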